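# Statistical and Computational Limits of Spatio-Temporal Autoregressions for Matrix-Valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, He, Tiwari and Yao estimate a matrix spatio-temporal autoregression with banded weight matrices from its Yule-Walker equations. We determine how much a unique solution of these equations can guarantee in the worst case. We consider stable Gaussian $p\times q$ series of length $n$, with unknown innovation covariance and fixed, known bandwidths of at least 2. The slowest locally optimal rate is $n^{-\gamma}$, with $\log(1/\gamma)$ of exact order $\min(p,q)$. For $p=q$, confidence sets valid for all identified models can shrink at every model with coefficients on a fixed grid if $p\le c\log\log n$, but not if $p\ge C\log\log n$. Even when identification is strong enough for the generalized Yule-Walker estimator to be consistent with polynomially many observations, no polynomial-time method shares this property unless NP = RP. Without uniqueness, the solution set can be a copy of any compact real algebraic set. The examples have singular lag-one weight matrices. They all come from one construction, in which the row band computes arithmetic means and the column band computes harmonic means.

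**Keywords:** Banded weight matrices, Computational lower bound, Higher-order identification, Minimax lower bound, Yule-Walker equation

## 1 Introduction

Many time series are recorded as tables whose rows and columns both interact. Intraday trading volumes are an example: each day yields a $p\times q$ matrix $X_t$, indexed by time buckets and assets. To forecast such data, Dou et al. (2025) proposed the model
$$X_t=A_0X_tB_0'+A_1X_{t-1}B_1'+E_t \tag{1.1}$$
with four unknown banded weight matrices. The first regressor is endogenous, so they fit the Yule-Walker equations, alternating between row and column weights. Assuming among other things that these equations have a unique solution, they derive consistency when $d=p\vee q$ grows like a small power of $n$. With a further rank condition they derive asymptotic normality, for $d=o(n^{1/11})$ at best.

Model (1.1) has two predecessors. In vector spatio-temporal autoregressions (Dou et al., 2016; Gao et al., 2019; Reuvers and Wijler, 2021), the Yule-Walker equations are linear, so uniqueness is itself a rank condition. In the matrix autoregression of Chen et al. (2021), the transition matrix is a single Kronecker product, which a singular value decomposition recovers. In both cases an identified parameter of fixed dimension has an easily computed root-$n$ consistent estimator. One may hope that the same is true of (1.1), so that the rank condition could be dropped and the alternating algorithm proved to succeed.

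We show that neither improvement is possible, and we quantify the loss. For Gaussian series with fixed, known bandwidths of at least 2 and unknown innovation covariance, we prove the following.

- The solution set of the Yule-Walker equations can be a copy of any compact real algebraic set (Theorem 1).
- Under uniqueness, the generalized Yule-Walker estimator converges at a rate $n^{-\gamma}$ with $\gamma\ge 2^{-C(p\wedge q)}$. Near some identified models, no estimator attains more than $\gamma=2^{-c(p\wedge q)}$ (Theorem 2).
- If the true coefficients are also multiples of $1/64$, valid and shrinking confidence sets can be guaranteed for $p=q$ up to order $\log\log n$, and no further (Theorem 3).
- Under a quantitative identification condition, the estimator is consistent with $n$ polynomial in $d$, but no polynomial-time method is, unless NP = RP (Theorem 4).

These are worst-case statements. The matrices $A_1$ and $B_1$ in our examples are diagonal and singular, and we make no claim about typical parameters or about bandwidth selection.

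Slow rates under a failure of the rank condition are well known. The rate $n^{-1/4}$ appears in Sargan (1983) and Dovonon and Hall (2018), and Rotnitzky et al. (2000) obtain $n^{-1/(2s)}$ for a degeneracy of order $s$. In finite mixtures the order is linear in the number of components (Heinrich and Kahn, 2018). We find that in (1.1) it can be exponential in the dimension. On the computational side, the closest work we know is Dörfler et al. (2024). They encode polynomial equations in linear structural models, with the graph as part of the input, and conclude that deciding uniqueness is hard. Zubia and Jansen (2026) study the analogous question for hidden Markov models. Here the exclusion restrictions are a fixed band, uniqueness is given, and it is estimation that is hard.

We borrow several ideas. Universality theorems go back to Mnëv (1988), and Abrahamsen et al. (2018) reduce polynomial equations to additions and inversions. Repeated powering is the standard source of large Łojasiewicz exponents; see Example 1 of Kollár (1999). Our upper bounds use inequalities of Gwoździewicz (1999) and Jeronimo et al. (2013). The new step is to realize such systems inside (1.1), with control of all exact and approximate solutions.

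Section 2 treats identification and states the embedding result. Section 3 gives the consequences for estimation. All proofs are in the supplementary material.

*Notation.* We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_i$ for a unit vector. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the bandwidths and on the bound $M$ below. For two processes $P,Q$, let $\mathrm{TV}_n(P,Q)$ be the total variation distance between their laws of $(X_1,\dots,X_n)$.

## 2 Identification with banded weight matrices

### 2.1 Models

In (1.1), the $(i,j)$-th entries of $A_0$ and $A_1$ vanish for $|i-j|>k_A$, those of $B_0$ and $B_1$ vanish for $|i-j|>k_B$, and $A_0$ has zero diagonal. The bandwidths $k_A,k_B\ge2$ are fixed and known, and $k=k_A\vee k_B$. To remove the scale indeterminacy we work with
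$$\theta=(\Phi_0,\Phi_1)=(B_0\otimes A_0,\;B_1\otimes A_1),\qquad \|\theta\|^2=\|\Phi_0\|_F^2+\|\Phi_1\|_F^2 .$$
Fix an integer $M\ge20$. Let $\Theta$ be the compact set of all such $\theta$ with entries in $[-M,M]$. Each $\theta\in\Theta$ has factors whose entries also lie in $[-M,M]$.

**Condition 1.** The process $Y_t=\mathrm{vec}(X_t)$ is the stationary solution of $Y_t=\Psi Y_{t-1}+\eta_t$, where the $\eta_t$ are independent $N(0,\Omega)$. Moreover $\|\Psi\|_2\le1/2$, and the eigenvalues of $\Omega$ lie in $[1/4,4]$.

Condition 1 rules out heavy tails, strong persistence and collinearity. The eigenvalues of $\Sigma_0=\mathbb E(Y_tY_t')$ lie in $[1/4,16/3]$, and $\Sigma_1=\mathbb E(Y_tY_{t-1}')=\Psi\Sigma_0$. Hence the Yule-Walker equations $(I-\Phi_0)\Sigma_1=\Phi_1\Sigma_0$ are equivalent to
$$\Delta(\theta):=(I-\Phi_0)\Psi-\Phi_1=0. \tag{2.1}$$
Let $\mathcal Z(\Psi)$ be the set of solutions in $\Theta$. Each solution with $I-\Phi_0$ invertible represents the process in the form (1.1), with $\mathrm{vec}(E_t)=(I-\Phi_0)\eta_t$.

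**Condition 2.** The set $\mathcal Z(\Psi)$ consists of one point $\theta^*=(\Phi_0^*,\Phi_1^*)$. Its entries lie in $(-M,M)$, both components are nonzero, and $I-\Phi_0^*$ is invertible.

Condition 2 is our version of Condition 4 of Dou et al. (2025). We call a process $P$ satisfying Conditions 1 and 2 an *identified model*, and write $\theta^*(P)$ for its parameter. It is a *grid model* if all entries of $\theta^*(P)$ are multiples of $1/64$.

### 2.2 Mean systems

When $A_0$ is nilpotent, $\Psi=\sum_{l\ge0}B_0^lB_1\otimes A_0^lA_1$. Suppose that $\tilde A$ maps $A_0^{l-1}A_1$ to $g_lA_0^lA_1$, and that $\tilde B$ maps $B_0^{l-1}B_1$ to $g_l^{-1}B_0^lB_1$, for every $l\ge1$. Then replacing $(A_0,B_0)$ by $(\tilde A,\tilde B)$ preserves (2.1). The band restriction on $\tilde A$ is linear in the $g_l$, whereas the one on $\tilde B$ is linear in their reciprocals. This suggests the following definition.

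A *mean system* of length $R\ge3$ has nonzero real unknowns $g=(g_1,\dots,g_R)$, with $g_1=g_2=1$. Write $h_l=1/g_l$. There are two kinds of equations.

- A *step* at $l\in\{2,\dots,R-3\}$ makes $g_{l+2}$ and $g_{l+3}$ the arithmetic and harmonic means of $g_l$ and $g_{l+1}$:
$$g_l+g_{l+1}-2g_{l+2}=0,\qquad 2h_{l+3}-h_l-h_{l+1}=0. \tag{2.2}$$
- A *link*, with $2\le l<m\le R$ and $\alpha,\beta\in[-2,2]$, requires $\alpha g_l=\beta g_m$, that is,
$$\beta h_l-\alpha h_m=0. \tag{2.3}$$

Let $r(g)$ be the largest absolute value of the left-hand sides in the system.

**Proposition 1.** *Consider a mean system of length $R$ with $J$ links. Let $\rho,\tau\in(0,1]$ and $p\wedge q\ge k(J+8)(R+1)/2$. There are $p\times p$ matrices $K_0,\dots,K_R$ and $q\times q$ matrices $L_0,\dots,L_R$, of spectral norm at most 3, and affine matrix functions $A(g)$ and $B(h)$, with $A(g)$ strictly lower triangular, such that the following hold for*
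$$\Psi=\tau\sum_{l=0}^R\rho^lL_l\otimes K_l,\qquad \theta(g)=\big(\rho B(h)\otimes A(g),\;\tau L_0\otimes K_0\big). \tag{2.4}$$

*(i) The numbers $\rho g_1,\dots,\rho g_R$ are entries of $\theta(g)$ at fixed positions. If $g\in[1/2,2]^R$ solves the system, then $\theta(g)\in\mathcal Z(\Psi)$ and its entries lie in $[-16,16]$.*

*(ii) Put $\Lambda=Md/(\tau\rho^R)$. If $\theta\in\Theta$ and $\varepsilon=\|\Delta(\theta)\|_F\le\Lambda^{-C}$, then there is a $g$ with $g_1=g_2=1$ such that*
$$\max_l(|g_l|\vee|h_l|)\le\Lambda^C,\qquad r(g)+\|\theta-\theta(g)\|\le\Lambda^C\varepsilon .$$
*In particular, every point of $\mathcal Z(\Psi)$ equals $\theta(g)$ for a solution $g$.*

The matrices $K_l$ and $L_l$ are written down directly from the equations. Thus $\Psi$ can be computed without solving the system.

**Theorem 1.** *Let $V$ be a nonempty compact real algebraic set. For all sufficiently large $p$ and $q$, there is a process satisfying Condition 1 and a rational bijection from $V$ onto $\mathcal Z(\Psi)$, without poles on $V$, whose inverse is affine. At every point of $\mathcal Z(\Psi)$, the matrix $I-\Phi_0$ is invertible.*

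**Remark 1.** The matrix $A_0$ is strictly lower triangular in all our examples. Dou et al. (2025) impose the same shape in their application, so that a time bucket is predicted only from earlier ones.

## 3 Limits of estimation with banded weight matrices

### 3.1 Estimation

Let $\hat\Sigma_0=n^{-1}\sum_{t=1}^nY_tY_t'$ and $\hat\Sigma_1=n^{-1}\sum_{t=2}^nY_tY_{t-1}'$, and put
$$\hat F(\theta)=(I-\Phi_0)\hat\Sigma_1-\Phi_1\hat\Sigma_0 .$$
The generalized Yule-Walker estimator $\hat\theta$ is any measurable global minimizer of $\|\hat F(\theta)\|_F$ over $\Theta$. This is the criterion of Dou et al. (2025). We also use the confidence set
$$\mathcal C_n=\{\theta\in\Theta:\|\hat F(\theta)\|_F\le n^{-1/3}\}.$$

### 3.2 Asymptotic properties

We first keep $p$ and $q$ fixed.

**Theorem 2.** *(i) Under Conditions 1 and 2,*
$$\|\hat\theta-\theta^*\|=O_{\rm p}(n^{-1/N}),\qquad N=(8k+3)^{(4k+2)(p\wedge q)}+1 .$$

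*(ii) Let $p\wedge q\ge44k$ and $\nu=2^{\lfloor(p\wedge q)/(11k)\rfloor-3}$. There is a grid model $P_0$, with $\|\Phi_0^*\|_2\le1/2$ and independent standard normal entries in $E_t$, that has the following property. For every $n\ge1$ there is an identified model $P_n$ with*
$$\|\theta^*(P_n)-\theta^*(P_0)\|\ge\tfrac1{48}\,n^{-1/(2\nu)},\qquad \mathrm{TV}_n(P_0,P_n)\le3^{-\nu}. \tag{3.1}$$
*Consequently, every estimator $\tilde\theta$ satisfies*
$$\max_{P\in\{P_0,P_n\}}P\Big\{\|\tilde\theta-\theta^*(P)\|\ge\tfrac1{96}\,n^{-1/(2\nu)}\Big\}\ge\frac49 . \tag{3.2}$$
*The error of $\hat\theta$ is $O_{\rm p}(n^{-1/(2\nu)})$ under both $P_0$ and $P_n$.*

Both $\log N$ and $\log\nu$ are of order $p\wedge q$, so the two parts match up to the constant in that order. In particular, uniqueness cannot replace a rank condition in a locally uniform root-$n$ theory, whichever estimator is used.

**Remark 2.** The models $P_0$ and $P_n$ have the same $\Omega$, and hence different covariances for $E_t$. This is permitted because (1.1) leaves that covariance unrestricted. The lower bound concerns the weight matrices; $\Psi$ itself is estimable at the root-$n$ rate.

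We next let $p$ and $q$ depend on $n$. Arbitrarily small coefficients could make estimation arbitrarily hard, so we evaluate performance at grid models.

**Theorem 3.** *(i) There is a $c>0$ such that the following holds if $d\le c\log\log n$. The probability that $\theta^*\in\mathcal C_n$ tends to 1 uniformly over identified models. Both the diameter of $\mathcal C_n$ and $\|\hat\theta-\theta^*\|$ tend to 0 in probability, uniformly over grid models.*

*(ii) Let $n\ge4$ and $p\wedge q\ge11k(\log_2\log_2n+3)$. Any confidence set with coverage at least $0.9$ at all identified models has diameter at least $1/96$, with probability at least $2/3$, at the grid model $P_0$. Any estimator has error at least $1/192$, with probability at least $4/9$, under $P_0$ or under $P_n$.*

Thus the sample size needed to locate a grid model with confidence can be doubly exponential in $d$, and a doubly exponential sample size always suffices.

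**Remark 3.** Proposition 2 of Dou et al. (2025) allows $d$ to grow polynomially in $n$. It also assumes their Conditions 5 and 6, which serve to select the bandwidths. Their Condition 6 requires all outermost band entries to be nonzero. Our examples violate it, so they do not contradict that proposition as stated. They do show that its known-bandwidth version needs a quantitative identification condition, such as Condition 3 below.

### 3.3 Computation

**Condition 3.** For a given constant $a$, we have $\|\theta-\theta^*\|\le d^a\|\Delta(\theta)\|_F$ for all $\theta\in\Theta$.

Condition 3 combines a rank condition at $\theta^*$ with global separation, and it removes the statistical difficulty. A computational difficulty remains. By a *polynomial-time method* we mean a possibly randomized algorithm that reads $n$ observations rounded to $b$ binary places, where $n$, $b$ and the running time are polynomials in $d$.

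**Theorem 4.** *(i) Under Conditions 1–3, $\mathbb E\|\hat\theta-\theta^*\|\le Cd^{a+2}n^{-1/2}$.*

*(ii) There is an $a$, depending only on the bandwidths and $M$, with the following property. Suppose a polynomial-time method returns $\tilde\theta$ with $\|\tilde\theta-\theta^*\|<1/2$, with probability at least $2/3$, for every model with $p=q$ satisfying Conditions 1–3. Then* NP = RP.

**Remark 4.** Part (ii) covers the iterated algorithm of Dou et al. (2025), run at polynomial precision with polynomially many iterations and restarts. The starting value may be their nearest Kronecker product estimator or any other polynomial-time choice. Unless NP = RP, a guarantee for that algorithm needs assumptions beyond those that suffice for the global minimizer.

## Supplementary material

We use the following lemma, which is proved in Section F. Put $W_n=\sup_{\theta\in\Theta}\|\hat F(\theta)-\Delta(\theta)\Sigma_0\|_F$.

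**Lemma 1.** *(i) Under Condition 1, $\mathbb EW_n\le Cd^2n^{-1/2}$. If $\mathcal Z(\Psi)$ is nonempty, then $\|\Delta(\hat\theta)\|_F\le8W_n$.*

*(ii) If $P$ and $\tilde P$ satisfy Condition 1 with the same $\Omega$, then $\mathrm{TV}_n(P,\tilde P)\le100\sqrt n\,\|\Psi-\tilde\Psi\|_F$.*

## A Proof of Proposition 1

### A.1 The construction

We begin with $k_A=k_B=2$. Define a linear map on polynomials of degree at most $R$ by
$$\partial_g1=0,\qquad \partial_gz^l=g_lz^{l-1}.$$

A *track* is a list $f=(f_1,\dots,f_s)$ of polynomials. Some entries are marked as *probes* and written in square brackets. We require two properties.

- For some $s_0\le R-1$, the unmarked entries form a basis of the polynomials of degree at most $s_0$, and the probes have degree at most $s_0+1$.
- One unmarked entry, the *source*, equals 1. All other entries vanish at $z=0$.

A track defines two $s\times s$ matrices. In $F(z)$, the column at the source is $f'$, the column at each probe position $x$ is $e_x$, and the other columns are zero. In $D(g)$, row $i$ holds the coordinates of $\partial_gf_i$ in the basis of unmarked entries, and the probe columns are zero. Checking each column gives
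$$D(g)F(z)=\partial_gF(z). \tag{A.1}$$
We use the following blocks.

*Anchor.* Let $S$ be the $4\times4$ matrix with $Se_1=e_2$, $Se_2=e_4$ and $Se_3=Se_4=0$. Put $F(z)=I+zS+z^2S^2$ and $D(g)=S$. This block is not a track, but (A.1) holds because $g_1=g_2=1$.

*Short track, plain track and comb.* These are, respectively,
$$(1,[z]),\qquad (1,z,\dots,z^{R-1},[z^R]),\qquad (1,[z],z,[z^2],z^2,\dots,z^{R-1},[z^R],[z^R]).$$
Their matrices $D$ are strictly lower triangular, with bandwidth at most 2. In the comb, $z^l$ occupies positions $2l$ and $2l+1$ for $1\le l\le R$.

*Arithmetic tracks.* Group the steps by their residue modulo 5, and take one plain track for each of the five groups. For every step $l$ in the group, replace $z^l,z^{l+1},z^{l+2}$ by
$$u=z^l+z^{l-1},\qquad v=z^{l+1}-z^l,\qquad w=2z^{l+2}-z^{l+1}+z^l .$$
The list now reads $\dots,z^{l-2},z^{l-1},u,v,w,z^{l+3},\dots$. We have $z^l=u-z^{l-1}$, $z^{l+1}=u+v-z^{l-1}$ and $z^{l+2}=(v+w)/2$. The rows of $D(g)$ that change are
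$$\begin{aligned}
\partial_gu&=g_lz^{l-1}+g_{l-1}z^{l-2},\\
\partial_gv&=g_{l+1}u-(g_l+g_{l+1})z^{l-1},\\
\partial_gw&=2g_{l+2}v+(2g_{l+2}-g_{l+1})u+(g_l+g_{l+1}-2g_{l+2})z^{l-1},\\
\partial_gz^{l+3}&=g_{l+3}(v+w)/2 .
\end{aligned}$$
No other step of the group alters an entry used here. So $D(g)$ is strictly lower triangular. Each step contributes exactly one entry outside the band, namely $g_l+g_{l+1}-2g_{l+2}$.

*Harmonic tracks.* Take five more plain tracks. For every step $l$ in a group, replace $z^{l-1},z^l$ by the three entries $[w],u,v$, where
$$w=z^l+z^{l+1}+2z^{l+3},\qquad u=z^{l-1}+z^{l+2},\qquad v=z^l+z^{l+2}.$$
The list now reads $\dots,z^{l-2},[w],u,v,z^{l+1},z^{l+2},\dots$. The rows of $D(h)$ that change are
$$\begin{aligned}
\partial_hw&=h_lu+h_{l+1}v+(2h_{l+3}-h_l-h_{l+1})z^{l+2},\\
\partial_hu&=h_{l-1}z^{l-2}+h_{l+2}z^{l+1},\\
\partial_hv&=h_l(u-z^{l+2})+h_{l+2}z^{l+1},\\
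\partial_hz^{l+1}&=h_{l+1}(v-z^{l+2}).
\end{aligned}$$
Again the steps of a group do not interfere. Each contributes exactly one entry outside the band, namely $2h_{l+3}-h_l-h_{l+1}$.

*Link tracks.* For each link (2.3), put $u=z^{l-1}+z^{m-1}$ and $w=\beta z^l+\alpha z^m$. Take the track
$$\big(1,\dots,z^{l-3},\,[w],\,z^{l-2},\,u,\,z^{l-1},\,z^{m-2},\,z^l,\,z^{m-3},\dots\big).$$
After $u$, each of $z^{l-1},\dots,z^{m-2}$ appears once, the lowest and highest remaining powers being taken in turn. For $l=2$, the list starts with $[w]$. Consecutive powers are at most two positions apart, and
$$\partial_hu=h_{l-1}z^{l-2}+h_{m-1}z^{m-2},\qquad \partial_hw=\alpha h_mu+(\beta h_l-\alpha h_m)z^{l-1}.$$
The only entry of $D(h)$ outside the band is $\beta h_l-\alpha h_m$.

*Assembly.* On the row side take the anchor, the comb and the arithmetic tracks, in this order. Let $\sum_lK_lz^l$ be the direct sum of their matrices $F(z)$, and let $A(g)$ be the direct sum of their matrices $D(g)$. On the column side take the short track, a plain track, the harmonic tracks and the link tracks. Define $\sum_lL_lz^l$ and $B(h)$ in the same way, with $h$ in place of $g$. Each side has at most $(J+8)(R+1)$ indices.

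For general bandwidths, move row-side index $i$ to $\lfloor ik_A/2\rfloor$ and column-side index $i$ to $\lfloor ik_B/2\rfloor$. Two indices then lie within the band exactly when their original distance is at most 2. Give every unused index up to $p$ or $q$ the block $F=1$, $D=0$, and count it as a probe. We keep the original labels below.

For $l\ge1$, each track contributes at most one nonzero column to $K_l$ or $L_l$, of norm at most $\sqrt5$. The matrices $K_0$ and $L_0$ are diagonal with entries 0 and 1. Hence all the spectral norms are at most 3. By (A.1),
$$A(g)K_{l-1}=g_lK_l,\quad B(h)L_{l-1}=h_lL_l\quad(1\le l\le R),\qquad A(g)K_R=0 . \tag{A.2}$$

Finally, there are matrices $U_l,U_l^*$, with entries bounded by an absolute constant, such that
$$\sum_{l<R}K_lU_l=I_p,\qquad\sum_{l<R}L_lU_l^*=I_q . \tag{A.3}$$
Indeed, the unit vectors of the anchor and of the probes are columns of $K_0$ or $L_0$. Within a track, the source columns of degrees $0,\dots,s_0$, with the probe rows deleted, form the matrix that expresses the basis in monomials. Its inverse has entries in $[-1,1]$, by the formulas above. This yields the remaining unit vectors.

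### A.2 Proof of part (i)

The short track gives $B(h)_{21}=1$, and every $g_l$ is an entry of the comb block of $A(g)$. This proves the first claim. By (A.2) and $g_lh_l=1$,
$$\{\rho B(h)\otimes A(g)\}\Psi=\tau\sum_{l=1}^R\rho^lL_l\otimes K_l=\Psi-\tau L_0\otimes K_0 .$$
The entries of $A(g)$ and $B(h)$ outside the bands are the left-hand sides of (2.2) and (2.3), so they vanish at a solution. For $g\in[1/2,2]^R$, the remaining entries of both matrices lie in $[-4,4]$. This proves (i).

### A.3 Proof of part (ii)

Call a quantity *bounded* if its entries are at most $\Lambda^C$ in absolute value. Write $U\approx U^*$ if the entries of $U-U^*$ are at most $\Lambda^C\varepsilon$ in absolute value. The number of successive estimates below does not depend on the system, so neither does the final exponent. We take $\varepsilon$ below a sufficiently large negative power of $\Lambda$.

Choose bounded factors $A_0,B_0,A_1,B_1$ of $\theta$, and put $Q_l=\tau\rho^lL_l$. Fixing the entry $(i,j)$ of the second Kronecker factor in $\Delta(\theta)$ gives
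$$\sum_l(K_l)_{ij}Q_l\approx\sum_l(A_0K_l)_{ij}B_0Q_l+(A_1)_{ij}B_1 . \tag{A.4}$$

*Step 1: the lag-one weights.* The zero diagonal and the band give $(A_0)_{44}=(A_0)_{41}=(A_1)_{41}=0$. Taking $i=4$ and $j=4,2,1$ in the anchor, we obtain
$$Q_0\approx(A_1)_{44}B_1,\qquad Q_1\approx(A_0)_{42}B_0Q_0+(A_1)_{42}B_1,\qquad Q_2\approx(A_0)_{42}B_0Q_1 .$$
Each $Q_l$ has an entry of size at least $1/\Lambda$. So $(A_1)_{44}$ and $(A_0)_{42}$ have bounded reciprocals. Rescale the factors to make both equal to 1; the factors remain bounded. With $\mu=(A_1)_{42}$,
$$B_1\approx Q_0,\qquad B_0Q_0\approx Q_1-\mu Q_0,\qquad B_0Q_1\approx Q_2 . \tag{A.5}$$

The short track gives $Q_1e_1=\tau\rho e_2$, $Q_2e_1=0$, $Q_0e_2=\tau e_2$, and $Q_le_2=0$ for $l\ge1$. The third relation in (A.5), applied to $e_1$, yields $B_0e_2\approx0$. The second, applied to $e_2$, then yields $\mu\approx0$. Applying (A.4) to $e_2$ now gives $A_1\approx K_0$.

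*Step 2: the probes.* Let $j$ be a row-side probe. By Step 1, (A.4) reduces to $(A_0)_{ij}Q_1\approx0$ for all $i$. Hence $A_0e_j\approx0$. Degree $R$ occurs only in probes, so $A_0K_R\approx0$. Therefore
$$\sum_{l=1}^RQ_l\otimes K_l\approx\sum_{m=1}^RB_0Q_{m-1}\otimes A_0K_{m-1}. \tag{A.6}$$

*Step 3: the comb.* Using positions within the comb, define the $R\times R$ matrices
$$G_{lm}=(A_0)_{2l,\,2m-1},\qquad \tilde G_{lm}=(A_0)_{2l+1,\,2m-1}.$$
By the band and the zero diagonal, $G_{lm}=0$ unless $m\in\{l,l+1\}$, and $\tilde G_{lm}=0$ unless $m\in\{l,l+2\}$. Evaluate the second factor of (A.6) in the source column of the comb, at rows $2l$ and $2l+1$. By Step 2,
$$Q_l\approx\sum_mG_{lm}B_0Q_{m-1},\qquad Q_l\approx\sum_m\tilde G_{lm}B_0Q_{m-1}. \tag{A.7}$$

For a $q\times q$ matrix, let $\phi_j$ be its entry in the source column and the row of $z^j$ of the plain track, divided by $\tau\rho^j$. Then $\phi_j(Q_l)$ is 1 for $j=l$ and 0 otherwise. Put $H_{mj}=\phi_j(B_0Q_{m-1})$ for $1\le m,j\le R$. By (A.7), $GH\approx I\approx\tilde GH$.

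For small $\varepsilon$ we have $\|GH-I\|_2\le1/2$. So $H$ is invertible, and $H^{-1}=(GH)^{-1}G$ is bounded. It follows that $G\approx\tilde G$. The two supports meet only on the diagonal, so $G\approx\mathrm{diag}(g)$ with $g_l=G_{ll}$. Since $g_lH_{ll}\approx1$, the reciprocals $h_l$ are bounded.

*Step 4: conclusion.* Now (A.7) gives $B_0Q_{l-1}\approx h_lQ_l$. Substituting this in (A.6) and applying $\phi_l$, we obtain
$$B_0L_{l-1}\approx\rho h_lL_l,\qquad A_0K_{l-1}\approx g_lK_l\qquad(1\le l\le R).$$
By (A.5), $g_1\approx g_2\approx1$, so we may set both equal to 1. Comparing with (A.2) and using (A.3) gives $A_0\approx A(g)$ and $B_0\approx\rho B(h)$. Together with Step 1, this shows $\theta\approx\theta(g)$. Since $A_0$ and $B_0$ are banded, the entries of $A(g)$ and $B(h)$ outside the bands are $\approx0$. That is, $r(g)\approx0$. $\square$

## B Proof of Theorem 1

A mean system can be built by successive operations. A link to $g_2$ creates any constant in $[1/2,2]$. A link can also require two variables to be equal. To form the means $\mathrm{am}(x,y)$ and $\mathrm{hm}(x,y)$, take four new indices $l,\dots,l+3$, copy $x$ and $y$ to the first two by links, and put a step at $l$.

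Represent a number $s$ by the variable $1+s$. The operation $\mathrm{am}$ gives $(s+s')/2$. A new variable $y$ with $\mathrm{am}(1+s,y)=1$ represents $-s$. The identity $\mathrm{hm}(1+s,1-s)=1-s^2$ gives $-s^2$. We also obtain $ss'/2$, which is the average of $\{(s+s')/2\}^2$ and $-\{(s-s')/2\}^2$. Halving is averaging with 0.

It follows that the polynomials $f$ for which some $2^{-j}f$ can be computed form a ring. This ring contains the inputs and all constants, hence every polynomial. If the inputs lie in $[-1/2,1/2]$, all variables lie in $[1/2,3/2]$.

Rescale $V$ so that its coordinates lie in $[-1/2,1/2]$. Introduce one input for each coordinate. Compute a positive multiple of each defining polynomial, and require the variable representing it to equal 1. In any solution, the inputs form a point of $V$ and determine all other variables rationally. Conversely, each point of $V$ gives a solution in $[1/2,3/2]^R$.

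Apply Proposition 1 with $\rho=\tau=1/32$, and take $\Omega=I$. Then $\|\Psi\|_2\le9/31$, and $\mathcal Z(\Psi)$ is the set of all $\theta(g)$ with $g$ a solution. The inputs are affine functions of $\theta(g)$. Finally, $\Phi_0$ is nilpotent because $A(g)$ is. $\square$

## C Proof of Theorem 2

### C.1 Proof of part (i)

We use the following result of Gwoździewicz (1999), restated as Theorem 2 in Kollár (1999). *If a real polynomial $f$ of degree $D$ in $s$ variables has a strict local minimum $f(0)=0$, then $f(x)\ge c\|x\|^{(D-1)^s+1}$ near 0, for some $c>0$.* In this subsection, constants may depend on the model.

Suppose $q\le p$; otherwise exchange the roles of rows and columns. Normalize one nonzero entry of each of $B_0^*$ and $B_1^*$ to be 1. The free entries $a$ of $(A_0,A_1)$ and the remaining free entries $b$ of $(B_0,B_1)$ are then local coordinates on $\Theta$ near $\theta^*$. There are at most $(4k+2)q$ entries in $b$.

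Let $a_i$ collect the free entries in row $i$ of $(A_0,A_1)$; there are at most $4k+2$ of them. Then
$$\|\Delta(\theta)\|_F^2=\sum_{i=1}^p\|y_i-Z_i(b)a_i\|^2,$$
where $y_i$ is constant and $Z_i$ is affine. Each $Z_i(b^*)$ has full column rank, since a small move of $a_i$ along a null vector would contradict Condition 2. Define the polynomial
$$f(b)=\sum_i\det\{(Z_i,y_i)'(Z_i,y_i)\}=\sum_i\det(Z_i'Z_i)\min_{a_i}\|y_i-Z_ia_i\|^2 .$$
It is nonnegative, vanishes at $b^*$, and has degree at most $8k+4$. A zero near $b^*$ gives a solution of (2.1) near $\theta^*$. So $b^*$ is a strict local minimum, and near $\theta^*$,
$$c\|b-b^*\|^N\le f(b)\le C\|\Delta(\theta)\|_F^2 .$$
Full column rank also gives $\|a-a^*\|\le C\{\|\Delta(\theta)\|_F+\|b-b^*\|\}$. Hence $\|\theta-\theta^*\|\le C\|\Delta(\theta)\|_F^{2/N}$ near $\theta^*$. By compactness and uniqueness, this extends to all of $\Theta$. Lemma 1(i) completes the proof.

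### C.2 Proof of part (ii)

We encode the Babylonian iteration for a square root. Write $\nu=2^T$, and let $R=2T+4$. Put $(x_j,y_j)=(g_{2j+3},g_{2j+4})$ for $0\le j\le T$. Place steps at $3,5,\dots,2T+1$, so that
$$x_{j+1}=\mathrm{am}(x_j,y_j),\qquad y_{j+1}=\mathrm{hm}(x_j,y_j).$$
Let $\varphi(s)=(1+s)/(1-s)$. For $0\le\xi\le1/3$, add the three links
$$\varphi(\xi^\nu)g_2=x_T,\qquad\varphi(-\xi^\nu)g_2=y_T,\qquad\xi^\nu\varphi(\xi)g_2=\xi^\nu x_0 .$$
The last link is vacuous at $\xi=0$. For $\xi>0$, it prevents the interchange of $x_0$ and $y_0$.

The steps preserve the product $x_jy_j$, and $x_Ty_T=1$. Hence
$$y_j=1/x_j,\qquad(x_j-1)^2=2x_j(x_{j+1}-1). \tag{C.1}$$
For $\xi=0$, backward induction gives $g_l=1$ for all $l$. For $\xi>0$, we have $x_0=\varphi(\xi)$, and $\{\varphi(s)+\varphi(-s)\}/2=\varphi(s^2)$. In both cases the unique solution is $x_j=1/y_j=\varphi(\xi^{2^j})$, which lies in $[1/2,2]$.

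Since $p\wedge q\ge11k(T+3)$, Proposition 1 applies with $J=3$ and $\rho=\tau=1/32$. It gives $\Psi_\xi$ with $\|\Psi_\xi\|_2\le9/31$ and $\mathcal Z(\Psi_\xi)=\{\theta_\xi\}$.

At $\xi=0$, the entries of $A(g)$ lie in $\{0,\tfrac12,1,\pm2\}$ and those of $B(h)$ lie in $\{0,\pm1\}$. In the original labels, these matrices have two and four nonzero diagonals respectively, so both norms are at most 4. Thus $\theta_0=(\Phi_0^*,\Phi_1^*)$ lies on the grid and $\|\Phi_0^*\|_2\le1/2$.

For every $\xi$, take $\Omega=\{(I-\Phi_0^*)'(I-\Phi_0^*)\}^{-1}$, whose eigenvalues lie in $[4/9,4]$. All the resulting processes are identified models. Let $P_0$ be the one with $\xi=0$; its errors have identity covariance. Let $P_n$ be the one with $\xi=n^{-1/(2\nu)}/3$.

*Lower bound.* By Proposition 1(i),
$$\|\theta_\xi-\theta_0\|\ge\rho\{\varphi(\xi)-1\}\ge\xi/16 .$$
The matrices $K_l$ do not depend on $\xi$. For $l\ge2$, the anchor, the comb and the five arithmetic tracks give $\|K_l\|_F^2\le1+2+5\cdot4<25$. Passing from $0$ to $\xi$ changes four entries of the $L_l$, all with $l\ge2$, by at most $9\xi^\nu$ in total. Therefore
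$$\|\Psi_\xi-\Psi_0\|_F\le45\tau\rho^2\xi^\nu\le\xi^\nu/100 . \tag{C.2}$$
Lemma 1(ii) now gives (3.1). The two events on which $\tilde\theta$ is closer than $n^{-1/(2\nu)}/96$ to $\theta_0$ and to $\theta_\xi$ are disjoint. So the two error probabilities sum to at least $1-3^{-\nu}\ge8/9$, which is (3.2).

*Upper bound.* Here constants may depend on $p$ and $q$. Let $\varepsilon=\|\Delta(\theta)\|_F$ be small, with $\Delta$ computed from $\Psi_0$, and take $g$ from Proposition 1(ii). Its entries are bounded away from 0 and infinity, and $r(g)=O(\varepsilon)$. Hence $x_T,y_T=1+O(\varepsilon)$ and $x_{j+1}y_{j+1}=x_jy_j+O(\varepsilon)$. So both identities in (C.1) hold up to $O(\varepsilon)$.

Backward induction gives $|x_j-1|=O(\varepsilon^{2^{j-T}})$, and so $\|\theta-\theta_0\|=O(\varepsilon^{1/\nu})$. For $\theta=\hat\theta$, Lemma 1(i) and (C.2) give $\varepsilon=O_{\rm p}(n^{-1/2})$ under both $P_0$ and $P_n$. Since $\|\theta_\xi-\theta_0\|=O(\xi)$, the last claim follows. $\square$

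## D Proof of Theorem 3

We use this consequence of Theorem 1 of Jeronimo et al. (2013). *Let a compact set in $\mathbb R^s$, $s\ge2$, be defined by $m$ weak polynomial inequalities, and let the polynomial $f$ be positive on it. Suppose all these polynomials have degree at most 4 and integer coefficients bounded by $H$. Then $f\ge(16\tilde H4^s)^{-s8^s}$ on the set, where $\tilde H=H\vee(2s+2m)$.*

(i) Fix a grid model and an integer $j\ge1$. Take as variables the $s\le Cd$ free entries of the four factors, each restricted to $[-M,M]$. Impose $\theta\in\Theta$ and $\|\theta-\theta^*\|^2\ge j^{-2}$. After clearing denominators, there are at most $Cd^2$ inequalities, each of degree at most 4 with integer coefficients.

The positive integer $D=|\det(64I-64\Phi_0^*)|$ is at most $C^{d^2}$, since $\|\Phi_0^*\|_2\le C$. By Cramer's rule, $D\Psi$ is an integer matrix. Hence $f=D^2\|\Delta(\theta)\|_F^2$ has integer coefficients and degree at most 4. It is positive on our set by Condition 2, and we may take $H\le j^2C^{d^2}$. The cited bound gives
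$$\theta\in\Theta,\quad\|\theta-\theta^*\|\ge1/j\quad\Longrightarrow\quad\|\Delta(\theta)\|_F\ge(2j)^{-2^{Cd}}. \tag{D.1}$$
Choose $c$ so that $d\le c\log\log n$ implies $2^{Cd}\le(\log n)^{1/2}$. For fixed $j$, the bound in (D.1) then exceeds $8n^{-1/3}$ for all large $n$.

By Lemma 1(i), the event $W_n\le n^{-1/3}$ has probability tending to 1, uniformly over identified models. On this event, $\mathcal C_n$ contains $\theta^*$, and hence also $\hat\theta$. Moreover, every $\theta\in\mathcal C_n$ satisfies $\|\Delta(\theta)\|_F\le8n^{-1/3}$. At a grid model, (D.1) therefore places $\mathcal C_n$ within $1/j$ of $\theta^*$. Since $j$ is arbitrary, (i) follows.

(ii) The assumption gives $p\wedge q\ge44k$ and $2\nu\ge\log_2n$. So the two parameters in (3.1) are at least $1/96$ apart. Under $P_0$, a confidence set with the stated coverage contains both with probability at least $0.8-1/9>2/3$. The claim about estimators follows from (3.2). $\square$

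The two parameters are also a constant apart under the normalization $\|A_0\|_F=1$ of Dou et al. (2025). In that normalization, $B_0$ has entries $\lambda$ and $\lambda h_3$, with $\lambda=\rho\|A(g)\|_F\ge\rho$. These two entries coincide under $P_0$. Under $P_n$ they differ by at least $2\rho/7$, because $\xi\ge1/6$.

## E Proof of Theorem 4

Part (i) follows from Condition 3 and Lemma 1(i). For part (ii) we use the theorem of Valiant and Vazirani (1986). *If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one, then* NP = RP.

*Encoding a formula.* Write the formula as a circuit of AND and NOT gates, and use the operations of Section B. For every wire $w$, introduce $x_w$ and $y_w$ with
$$\mathrm{am}(x_w,y_w)=1,\qquad\mathrm{hm}(x_w,y_w)=3/4 . \tag{E.1}$$
This means that $x_w=1/2+b_w$ and $y_w=3/2-b_w$ for some bit $b_w\in\{0,1\}$.

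For a NOT gate from $w$ to $w'$, require $x_{w'}=y_w$. For an AND gate with input wires 1, 2 and output wire 3, add an auxiliary wire 4 and require
$$\mathrm{am}\{\mathrm{am}(x_1,x_2),\tfrac12\}=\mathrm{am}\{\mathrm{am}(x_4,\tfrac12),x_3\}.$$
This says that $b_1+b_2=2b_3+b_4$, which forces $b_3=b_1b_2$ and determines $b_4$. Finally, require $x_w=3/2$ at the output of the circuit.

The solutions correspond bijectively to the satisfying assignments, and they lie in $[1/2,3/2]^R$. Both $R$ and $J$ are linear in the size of the circuit. Apply Proposition 1 with
$$p=q=d=k(J+8)(R+1),\qquad\rho=1,\qquad\tau=\frac1{18(R+1)},$$
and take $\Omega=I$. Then $\Psi$ is rational and computable in polynomial time. Condition 1 holds, and $\Lambda\le Cd^2$. If the formula has exactly one satisfying assignment, Condition 2 holds as well. Write $g^*$ for the corresponding solution.

*Verification of Condition 3.* Let $\varepsilon=\|\Delta(\theta)\|_F\le d^{-a_0}$ for a sufficiently large constant $a_0$. Take $g$ from Proposition 1(ii), and use the notation of Section A.3. By (E.1), $x_w+y_w\approx2$ and $x_wy_w\approx3/4$. Hence
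$$(x_w-\tfrac12)(x_w-\tfrac32)\approx0 .$$
One factor has absolute value at least $1/2$. So $(x_w,y_w)\approx(1/2+b_w,\,3/2-b_w)$ for some bit $b_w$.

Every other variable is obtained from these variables and constants by a bounded number of operations. Thus $g\approx\bar g$, where $\bar g$ is computed exactly from the bits. At $\bar g$, both sides of each gate or output requirement are multiples of $1/8$, and their difference is $\approx0$. So they are equal. It follows that $\bar g=g^*$ and $\|\theta-\theta^*\|\le d^C\varepsilon$.

If instead $\varepsilon>d^{-a_0}$, the diameter of $\Theta$ gives $\|\theta-\theta^*\|\le Cd\le Cd^{a_0+1}\varepsilon$. Condition 3 therefore holds with an $a$ that does not depend on the formula.

*The reduction.* Given a formula, compute $\Psi$ and simulate the rounded observations. This takes polynomial time, with total variation error below $0.01$. To see this, start the recursion at zero sufficiently far in the past and use finite-precision Gaussian variables. Since $\|\Psi\|_2\le1/2$, the result can be coupled to the stationary sample within $2^{-b'}$, with probability at least $0.999$, in time polynomial in $n$, $d$ and $b'$. The probability that some coordinate lies this close to a rounding boundary is at most $Cnd^22^{b-b'}$, which is negligible for a suitable polynomial $b'$.

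Run the assumed method on the simulated data. Each $x_w$ is an entry of $\theta^*$ at a known position. If the error is below $1/2$, comparing the estimated entries with 1 recovers all the bits. Check the resulting assignment, and repeat the procedure once if the check fails. This finds the unique satisfying assignment with probability above $2/3$, so NP = RP. $\square$

## F Proof of Lemma 1

(i) The lag-$j$ covariances of the coordinates of $Y_t$ are at most $(16/3)2^{-|j|}$ in absolute value. By the Gaussian fourth-moment formula, each entry of $\hat\Sigma_0-\Sigma_0$ and $\hat\Sigma_1-\Sigma_1$ has second moment at most $C/n$. Each matrix has at most $d^4$ entries. On $\Theta$, the band structure gives $\|\Phi_0\|_2\vee\|\Phi_1\|_2\le M(2k+1)^2$. This proves the bound on $\mathbb EW_n$.

If $\theta^*\in\mathcal Z(\Psi)$, then $\|\hat F(\hat\theta)\|_F\le\|\hat F(\theta^*)\|_F\le W_n$. Hence $\|\Delta(\hat\theta)\|_F\le4\|\Delta(\hat\theta)\Sigma_0\|_F\le8W_n$.

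(ii) Put $D=\Psi-\tilde\Psi$. Subtracting the equations for the two stationary covariances gives
$$\Sigma_0-\tilde\Sigma_0=\tilde\Psi(\Sigma_0-\tilde\Sigma_0)\tilde\Psi'+D\Sigma_0\Psi'+\tilde\Psi\Sigma_0D' .$$
So $\|\Sigma_0-\tilde\Sigma_0\|_F\le8\|D\|_F$. The eigenvalues $\lambda_i$ of $\tilde\Sigma_0^{-1}\Sigma_0$ are at least $3/64$ and satisfy $\sum_i(\lambda_i-1)^2\le1024\|D\|_F^2$. The Kullback-Leibler divergence between the two samples is
$$\frac12\sum_i(\lambda_i-1-\log\lambda_i)+\frac{n-1}2\,\mathrm{tr}(\Omega^{-1}D\Sigma_0D').$$
Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, this is at most $11000\,n\|D\|_F^2$. Pinsker's inequality gives the result. $\square$
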